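\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\title{Order-Optimal Event-Triggered Active Disturbance Rejection Control for Lipschitz Nonlinear Systems with Nondegenerate Colored Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies event-triggered active disturbance rejection control (ADRC) of lower triangular, globally Lipschitz systems of order $n$. The output is noise-free, and the matched total disturbance contains bounded noise and colored (Ornstein--Uhlenbeck) noise. For this problem Wu, Deng, Zeng, Zhou and Li obtained a mean square state error $O(h^{2/(4n+3)})$, where $h$ is the smaller of the two dwell times. We retune their scheme, using no information on the plant except $n$. For all small $h$, the $i$th state and its estimation error then have steady-state mean square $O(h^{2n+3-2i})$. The result holds for both dwell-time and periodic event-triggering, and it extends to all moments and, with a logarithmic factor, to sample paths. If the total disturbance is strongly monotone in the colored noise, these orders are optimal for each individual plant: no causal scheme with mean event rate at most $1/h$ on the sensor link has a better order of regulation or estimation error, and the regulation bound also holds for the actuator link. Under the same condition, a positive dwell time forces almost sure excursions of order $\sqrt{\log t}$, which the proposed scheme does not exceed.
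\end{abstract}

\section{Introduction}

Active disturbance rejection control (ADRC) \cite{Han} collects everything unknown in a plant into one signal, the total disturbance. An extended state observer (ESO) reconstructs this signal from the output, and the controller cancels it. The convergence of the ESO at high gain is well understood \cite{GuoZhao}. When the loop is closed over a network, higher gain has to be paid for by more frequent transmissions. This has led to sampled-data ADRC \cite{XueHuang}, event-triggered ADRC \cite{Huang}, and ESO-based designs with periodic event-triggering \cite{ZhaoZheng}.

For random disturbances, Wu, Deng, Zhou and Zhao \cite{WuESO} analyzed event-triggered ESOs in open loop, assuming bounded moments of the state. Their event-triggering mechanisms (ETMs) exclude the Zeno phenomenon by a dwell time, which is of order $r^{-(n+1/2)}$ for a linear ESO of gain $r$. The closed loop was treated by Wu, Deng, Zeng, Zhou and Li \cite{Wu}, whose Theorem~3.1 is the strongest result we know for the present problem. It uses a fixed feedback gain, a sensor dwell time of order $r^{-(2n+3/2)}$, and an actuator dwell time of order $r^{-(2n+5)/3}$. For large $r$ and $t$ it gives
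\begin{equation}\label{old}
\E|x_i(t)-\hat x_i(t)|^2\le Mr^{-(2n+3-2i)},\qquad \E\|x(t)\|^2\le Mr^{-1},
\end{equation}
and it states corresponding almost sure bounds. In terms of the smaller dwell time $h$, the state bound is $O(h^{2/(4n+3)})$, which becomes weaker as $n$ grows. The analysis of periodic event-triggered ADRC for these plants, and a comparison of its efficiency, are left open in \cite{Wu}.

The best accuracy attainable at a given event rate is known mainly for linear systems, in particular integrators driven by white noise \cite{Astrom,Andren,GuoKostina}. For nonlinear stochastic systems, Qu and Zhao \cite{QuZhao} give upper and lower error bounds under continuous-time extended PID state feedback, without communication constraints. We know of no lower bound over all event-triggered controllers for the plants of \cite{Wu}.

In this paper we find the optimal order for these plants under a nondegeneracy condition. The contributions are the following.

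a) Under Lipschitz assumptions weaker than those of \cite{Wu}, we bound all moments and almost all sample paths, uniformly over feedback gains $\theta$ between a fixed threshold and the observer gain $r$. Both dwell-time and periodic ETMs are covered. The result contains \eqref{old} and allows much longer dwell times.

b) For $\theta=r$ proportional to $1/h$ and $h$ small, a design that depends on the plant only through $n$ gives $\E|x_i|^2=O(h^{2n+3-2i})$ in steady state. For the output, the exponent $2/(4n+3)$ thus becomes $2n+1$.

c) If the total disturbance is strongly monotone in the colored noise, no causal scheme with the same mean event rate has a better order, even if it knows the plant and measures the state and the noise. For such plants the factor $\sqrt{\log t}$ in our pathwise bound is necessary under any positive dwell time, so the almost sure bounds of \cite{Wu} cannot hold uniformly in time.

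Several ingredients are borrowed. The observer, the controller structure and the scaling of the thresholds come from \cite{Wu}, and periodic ETMs from \cite{Heemels}. Sampling periods inversely proportional to an observer gain appear in \cite{Dabroom}. A common scaling gain that dominates triangular nonlinearities under sampling is used in \cite{QianDu}, and accuracy orders are derived from homogeneity in \cite{Levant}. Our upper bound combines a small-gain argument \cite{JTP} with a decoupling of singular perturbation type \cite{KKO}. The exponent in the lower bound is the one known for free-knot spline approximation of integrated Brownian motion \cite{Creutzig}. That result is not used in the proof.

Section~\ref{S2} describes the plant. Section~\ref{S3} gives the design and the results, which are proved in Section~\ref{S4}. Section~\ref{S5} treats an example, and Section~\ref{S6} concludes.

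\section{Problem formulation and preliminaries}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_p=(\E\|Y\|^p)^{1/p}$, $s^+=\max\{s,0\}$, $\bar x_i=(x_1,\dots,x_i)$, and $\hat{\bar x}_i=(\hat x_1,\dots,\hat x_i)$. The standard basis of $\R^{n+1}$ is $e_1,\dots,e_{n+1}$, and $b=(0,\dots,0,1)^\top\in\R^n$. The filtered probability space $(\Omega,\cF,\{\cF_t\},P)$ satisfies the usual conditions and carries a two-dimensional standard $\{\cF_t\}$-Brownian motion $(B_1,B_2)$, all of whose paths are continuous and start at zero.

The plant is that of \cite{Wu}:
\begin{equation}\label{plant}
\begin{cases}
\dot x_i=x_{i+1}+g_i(\bar x_i), & 1\le i<n,\\
\dot x_n=f(t,x,w)+g_n(x)+u,\\
y=x_1.
\end{cases}
\end{equation}
Here $x\in\R^n$ is the state, $u$ is the input, $y$ is the measured output, and $f$ is unknown. The noise $w=(w_1,w_2)$ has a bounded component and a colored component:
\begin{equation}\label{noise}
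w_1(t)=\psi(t,B_1(t)),\qquad dw_2=-\rho_1w_2\,dt+\sigma\,dB_2,\qquad \sigma=\rho_1\sqrt{2\rho_2},
\end{equation}
with $\rho_1,\rho_2>0$. All initial values are deterministic. Since $w$ is continuous, \eqref{plant} is an ordinary differential equation on each sample path.

Data pass from the sensor to the controller, and from the controller to the actuator, only at discrete events. We ask how small $x$ can be kept when these events are at least $h$ apart, or occur at a mean rate of at most $1/h$.

\section{Event-triggered ADRC design and main results}\label{S3}

Let $x_{n+1}(t)=f(t,x(t),w(t))$ be the random total disturbance. For $t\in[t_k,t_{k+1})$ the ESO is
\begin{equation}\label{eso}
\begin{cases}
\dot{\hat x}_i=\hat x_{i+1}+\lambda_ir^i\,(y(t_k)-\hat x_1)+\hat g_i(\hat{\bar x}_i), & 1\le i<n,\\
\dot{\hat x}_n=\hat x_{n+1}+\lambda_nr^n\,(y(t_k)-\hat x_1)+\hat g_n(\hat{\bar x}_n)+u,\\
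\dot{\hat x}_{n+1}=\lambda_{n+1}r^{n+1}\,(y(t_k)-\hat x_1),
\end{cases}
\end{equation}
where $\hat g_i$ will be either $g_i$ or $0$. With $F=(\theta^nc_1,\dots,\theta c_n,-1)$ and $v(t)=F\hat x(t)$, the controller is
\begin{equation}\label{ctrl}
u(t)=v(t_l^*),\qquad t\in[t_l^*,t_{l+1}^*).
\end{equation}
The coefficients are chosen so that
\[
H=\begin{pmatrix}-\lambda_1&1&&\\ \vdots&&\ddots&\\ -\lambda_n&&&1\\ -\lambda_{n+1}&0&\cdots&0\end{pmatrix},
\qquad
J=\begin{pmatrix}0&1&&\\ \vdots&&\ddots&\\ 0&&&1\\ c_1&c_2&\cdots&c_n\end{pmatrix}
\]
are Hurwitz. Let $Q_1>0$ solve $Q_1J+J^\top Q_1=-\mathbb I_n$.

The execution times are $t_1=t_1^*=0$ and
\begin{align}
t_{k+1}&=\inf\big\{t\in t_k+\mathbb T_\tau:\ |y(t)-y(t_k)|\ge\kappa_1r^{-(n+1/2)}\big\},\label{etm1}\\
t^*_{l+1}&=\inf\big\{t\in t^*_l+\mathbb T_\upsilon:\ \Phi(\hat x(t)-\hat x(t_l^*))\ge\kappa_2r^{-1/2}\big\},\label{etm2}
\end{align}
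with $\inf\emptyset=\infty$. Here $\Phi$ is any continuous function with $\Phi(\xi)\ge|F\xi|$, for instance $\Phi(\xi)=|F\xi|$. On each link one may take $\mathbb T_s=[s,\infty)$, which gives a \emph{dwell-time ETM}, or $\mathbb T_s=\{s,2s,\dots\}$, which gives a \emph{periodic ETM}.

\begin{remark}\label{rem1}
In all cases the events on the two links are at least $\tau$ and $\upsilon$ apart, respectively. Zero thresholds give periodic sampling. The scheme of \cite{Wu} has dwell-time ETMs, $\hat g_i=g_i$, and $\Phi(\xi)=\max_j|F_j|\sum_i|\xi_i|$, with its threshold constant multiplied by $\max_j|F_j|$.
\end{remark}

The upper bounds use two assumptions, with constants $K,\alpha>0$ and $L_i\ge0$. We put $L=\sum_{i=1}^nL_i$.

\medskip\noindent\textbf{Assumption (A1).} Each $g_i$ is Lipschitz with constant $L_i$, and $g_i(0)=0$. For all $s,t\ge0$, $x,x'\in\R^n$ and $w,w'\in[-\alpha,\alpha]\times\R$,
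\[
|f(t,x,w)-f(s,x',w')|\le K\big(\|x-x'\|+\|w-w'\|+|t-s|(1+\|x\|+|w_2|)\big).
\]

\noindent\textbf{Assumption (A2).} For all arguments, $|\psi(t,\vartheta)|\le\alpha$ and $|\psi(t,\vartheta)-\psi(s,\vartheta')|\le\alpha(|t-s|+|\vartheta-\vartheta'|)$.

\begin{remark}
By the mean value theorem, the assumptions of \cite{Wu} imply (A1)--(A2). We need no derivatives of $f$ or $\psi$, because It\^o's formula is never applied to the total disturbance.
\end{remark}

Fix $\delta\in(0,1)$ and $\kappa>0$. Given $\epsilon\in(0,1]$, a tuning is called \emph{admissible} if
\begin{equation}\label{adm}
\begin{gathered}
1\le\theta\le r,\qquad 2\lambda_{\max}(Q_1)L\le(1-\delta)\theta,\qquad K+L\le\epsilon r,\\
0<\tau\le\epsilon\,\theta^{n-1}r^{-n},\qquad 0<\upsilon\le\epsilon r^{-1},\qquad 0\le\kappa_1,\kappa_2\le\kappa,
\end{gathered}
\end{equation}
and either $\hat g_i=g_i$ for all $i$, or $\theta=r$ and $\hat g_i=0$ for all $i$.

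We use the scaled state and estimation error
\[
\varrho_i=\theta^{n+1-i}x_i\quad(1\le i\le n),\qquad z_i=r^{n+1-i}(x_i-\hat x_i)\quad(1\le i\le n+1),
\]
and the holding errors $d=u-v$ and $\varsigma(t)=r^n(y(t_k)-y(t))$, $t\in[t_k,t_{k+1})$. Set
\begin{gather*}
\Sigma=\|\varrho\|+\|z\|+|\varsigma|+|d|,\qquad
\Delta=\frac{\sqrt\theta}{r}+\frac{\kappa_2}{\sqrt r}+\upsilon\sqrt r,\\
D_0=1+\|x(0)\|+\sum_{i=1}^{n+1}|x_i(0)-\hat x_i(0)|.
\end{gather*}
The variation of the noise on the time scale $1/a$ is measured by
\[
N_a(t)=\frac{1+|w_2(t)|}{a}+\int_0^\infty ae^{-as}\,\|w(t)-w((t-s)^+)\|\,ds,\qquad a\ge1.
\]
Throughout, $C$ denotes constants that depend only on $H,J,\delta$. Constants denoted by $M$ may also depend on $\kappa,K,\alpha,\rho_1,\rho_2$ and $w_2(0)$. Neither kind depends on the admissible tuning, on $x(0)$ or $\hat x(0)$, on time, or on $p$.

The first lemma reduces the closed-loop analysis to an estimate of $N_a$. In it, $\|Y\|_*$ means either $\|Y\|_p$ for a fixed $p\in[1,\infty)$, or $\|Y(\omega)\|$ for a fixed $\omega$.

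\begin{lemma}\label{L1}
There are $\epsilon\in(0,1]$ and $\gamma>0$, depending only on $H,J,\delta$, with the following property. Suppose that (A1)--(A2) hold and the tuning is admissible. Then \eqref{plant}--\eqref{etm2} has a unique global solution. If $T\ge0$ and $\Lambda\ge1$ satisfy
\begin{equation}\label{hyp}
\|N_a(t)\|_*\le\Lambda a^{-1/2}\qquad\text{for }0\le t\le T\text{ and }a\in\{\theta,r\},
\end{equation}
then, with $I=r^nD_0e^{-\gamma\theta T}$,
\[
\|\Sigma(T)\|_*\le M(I+\Lambda r^{-1/2}),\qquad \|\varrho(T)\|_*\le M(I+\Lambda\Delta).
\]
\end{lemma}

From now on $\epsilon$ and $\gamma$ are these constants. The lemmas and theorems of this section are proved in Section~\ref{S4}.

\begin{theorem}\label{T1}
Suppose that (A1)--(A2) hold and the tuning is admissible. For all initial values, all $p\ge1$, and all $t\ge t_r:=(\gamma\theta)^{-1}\log(r^{n+1}D_0)$,
\begin{enumerate}
\item[(i)] $\|x_i(t)-\hat x_i(t)\|_p\le M\sqrt p\;r^{-(n+3/2-i)}$ for $1\le i\le n+1$;
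\item[(ii)] $\|x_i(t)\|_p\le M\sqrt p\;\Delta\,\theta^{-(n+1-i)}$ for $1\le i\le n$;
\item[(iii)] $\|u(t)+x_{n+1}(t)\|_p\le M\sqrt p\;r^{-1/2}$.
\end{enumerate}
Moreover, there is a random variable $Z\ge0$, determined by the noise alone, with $P(Z>R)\le14e^{-R^2/2}$ for $R\ge0$, such that
\begin{enumerate}
\item[(iv)] almost surely, simultaneously for all admissible tunings and all $t\ge t_r$, the bounds (i)--(iii) hold with $|\cdot|$ in place of $\|\cdot\|_p$ and $Z+\sqrt{\log(2+r+t)}$ in place of $\sqrt p$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
Take $\delta=1/2$ and $\kappa_1,\kappa_2\in[0,\kappa]$. For $h>0$ set
\begin{equation}\label{opt}
\tau=\upsilon=h,\qquad\theta=r=\epsilon/h,\qquad\hat g_i=0.
\end{equation}
Suppose that (A1)--(A2) hold and $h\le\epsilon/\max\{1,\,4\lambda_{\max}(Q_1)L,\,(K+L)/\epsilon\}$. Let $\mathcal E_i$ denote either $x_i$ with $i\le n$, or $x_i-\hat x_i$ with $i\le n+1$. Then $t_r=O(h\log(1/h))$ as $h\to0$, and
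\[
\sup_{t\ge t_r}\E|\mathcal E_i(t)|^2\le Mh^{2n+3-2i},\qquad
\limsup_{t\to\infty}\frac{|\mathcal E_i(t)|}{\sqrt{\log t}}\le Mh^{n+3/2-i}\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
The tuning is admissible and $\Delta=(1+\kappa_2+\epsilon)r^{-1/2}$. Apply Theorem~\ref{T1}.
\end{proof}

\begin{remark}
The table lists orders as $r\to\infty$. In the first three rows $\theta\ge1$ is fixed with $\theta>2\lambda_{\max}(Q_1)L$, as in \cite{Wu}. The estimation bound in \eqref{old} holds in every row.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $\tau$ & $\upsilon$ & bound on $\E|x_i|^2$\\
\midrule
\cite[Theorem 3.1]{Wu} & $r^{-(2n+3/2)}$ & $r^{-(2n+5)/3}$ & $r^{-1}$\\
Theorem \ref{T1}, $\kappa_2$ fixed & $r^{-n}$ & $r^{-1}$ & $r^{-1}$\\
Theorem \ref{T1}, $\kappa_2=r^{-1/2}$ & $r^{-n}$ & $r^{-3/2}$ & $r^{-2}$\\
Corollary \ref{C1} & $r^{-1}$ & $r^{-1}$ & $r^{-(2n+3-2i)}$\\
\bottomrule
\end{tabular}
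\end{center}
By Remark~\ref{rem1}, the first row is admissible for suitable $\delta,\kappa$ and large $r$. Hence \eqref{old} is a special case of Theorem~\ref{T1}. Part (iii) shows that the large feedback gain in the last row does not cause a large steady-state input.
\end{remark}

We turn to lower bounds. They need the noise to act on the plant, which we ensure as follows.

\medskip\noindent\textbf{Assumption (A3).} There are $\beta>0$ and a fixed sign $\pm$ such that
\[
\pm\big(f(t,x,w_1,w_2)-f(t,x,w_1,w_2')\big)\ge\beta(w_2-w_2')
\]
for all $t\ge0$, $x\in\R^n$, $|w_1|\le\alpha$ and $w_2\ge w_2'$.

\begin{definition}
An \emph{event sequence} is a sequence of stopping times $0=s_1\le s_2\le\cdots$ that is strictly increasing while finite and tends to $\infty$. Put $\mathcal N(T)=\#\{k:s_k\le T\}$. A real process $V$ is \emph{driven by} $(s_k)$ if $V(t)=V_k(t)$ for $t\in[s_k,s_{k+1})$, where $V_k$ is a real $\mathcal B([0,\infty))\otimes\cF_{s_k}$-measurable function. When $V$ is the plant input, each $V_k$ is also required to have locally integrable paths.
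\end{definition}

Thus $V_k$ is the signal that the receiver will produce if no further event occurs. A message may contain the entire past of the state and the noise. The receiver may know the plant, use any hold device, and draw conclusions from the absence of events. Random seeds can be included in $\cF_0$. In our scheme $u$ is driven by $(t_l^*)$. Both $u$ and $\hat x_i$ are also driven by $(t_k)$, since \eqref{eso}, \eqref{ctrl} and \eqref{etm2} evolve deterministically between sensor events.

For a bounded stopping time $S$, let $V^S=V_k$ on $\{s_k\le S<s_{k+1}\}$. This function is $\mathcal B([0,\infty))\otimes\cF_S$-measurable. Let $x^S$ solve \eqref{plant} on $[S,\infty)$ from $x(S)$ with input $u^S$, and put $x^S_{n+1}=f(t,x^S,w)$. If there is no event in $(S,S+\ell]$, then
\begin{equation}\label{same}
x_i(S+\ell)-V(S+\ell)=x_i^S(S+\ell)-V^S(S+\ell).
\end{equation}
Set $m=\beta\sigma/(4(n+1)!)$ and $\Psi(R)=P(|\xi|\ge R)$, where $\xi$ is standard normal.

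\begin{lemma}\label{L2}
Under (A1)--(A3) there is $h_0>0$, depending only on $n,K,L,\beta,\rho_1$, with the following property. Let $u$ and $V$ be driven by the same event sequence, and let $S$ be a bounded stopping time. For $0<\ell\le h_0$, $R\ge0$ and $1\le i\le n+1$,
\[
P\big(|x_i^S(S+\ell)-V^S(S+\ell)|\ge Rm\,\ell^{\,n+3/2-i}\ \big|\ \cF_S\big)\ge\Psi(R)\quad\text{a.s.}
\]
\end{lemma}

\begin{theorem}\label{T2}
Suppose that (A1)--(A3) hold, $0<h\le h_0$ and $1\le i\le n+1$. Let the input $u$ of \eqref{plant} and a process $V$ be driven by the same event sequence $(s_k)$.
\begin{enumerate}
\item[(i)] If $\limsup_{T\to\infty}\E\mathcal N(T)/T\le1/h$, then
\[
\liminf_{T\to\infty}\frac1T\int_0^T\E|x_i(t)-V(t)|^2dt\ge\frac{m^2}{16}\Big(\frac h4\Big)^{2n+3-2i}.
\]
\item[(ii)] If $s_{k+1}\ge s_k+h$ for all $k$, then
\[
\limsup_{t\to\infty}\frac{|x_i(t)-V(t)|}{\sqrt{\log t}}\ge\frac m2\Big(\frac h2\Big)^{n+3/2-i}\quad\text{a.s.}
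\]
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $V=0$ bounds the regulation error from below in terms of the events on either link. Taking for $V$ any estimate of $x_i$ formed by the controller bounds the estimation error in terms of the sensor events. Hence, under (A1)--(A3), both bounds of Corollary~\ref{C1} are optimal up to factors independent of $h$. In particular, periodic and dwell-time ETMs attain the same optimal order. This answers the closing question of \cite{Wu} at the level of orders.
\end{remark}

\begin{remark}
Parts (ii) and (iv) of \cite[Theorem 3.1]{Wu} bound the errors for all $t\ge t_r$ by a random constant times a power of $r$. The Borel--Cantelli argument given there applies to one time $t$ at a time. Under (A3), Theorem~\ref{T2}(ii) with $h=\min\{\tau,h_0\}$ shows that no finite random constant serves for all $t$. Theorem~\ref{T1}(iv) is a replacement that is uniform in both $t$ and $r$.
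\end{remark}

\section{Proofs of the main results}\label{S4}

\begin{proof}[Proof of Lemma \ref{L1}]
Between consecutive events, the closed loop is a differential equation whose right-hand side is continuous in $t$ and globally Lipschitz in $(x,\hat x)$. Every bounded interval contains finitely many events. The sampled signals $y$ and $v$ are continuous, so simultaneous events cause no ambiguity. Successive integration therefore gives a unique global solution on each path. This solution is adapted. The execution times are first hitting times of closed sets by continuous adapted processes, and so they are stopping times.

Assume \eqref{adm} with some $\epsilon\le1$, to be fixed in Step 3. The constants $C$ below do not depend on it.

\emph{Step 1: the scaled equations.} For $i\le n$ define
\[
q_i=-c_i(\theta/r)^{n+1-i},\qquad G_i=\theta^{n+1-i}g_i(\bar x_i),\qquad
\Xi_i=r^{n+1-i}\big(g_i(\bar x_i)-\hat g_i(\hat{\bar x}_i)\big),
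\]
and put $q_{n+1}=1$, $\Xi_{n+1}=0$. Then $\|q\|\le C$. Substitution in \eqref{plant}, \eqref{eso} and \eqref{ctrl} gives, for almost every $t$,
\begin{align}
v&=\textstyle\sum_{i=1}^nc_i\varrho_i+q^\top(z-x_{n+1}e_{n+1}),\label{veq}\\
\dot\varrho&=\theta J\varrho+G+\theta b\,(q^\top z+d),\label{rhoeq}\\
\tfrac{d}{dt}(z-x_{n+1}e_{n+1})&=rH(z+\varsigma e_1)+\Xi.\label{zeq}
\end{align}
The last component differentiated in \eqref{zeq} is $-\hat x_{n+1}$, which is absolutely continuous.

Since $\theta,r\ge1$, we have $\theta^{n+1-i}\|\bar x_i\|\le\|\varrho\|$ and $r^{n+1-i}\|\bar x_i-\hat{\bar x}_i\|\le\|z\|$. If $\theta=r$ and $\hat g_i=0$, then $\Xi_i=G_i$. So in both admissible cases
\begin{equation}\label{GXi}
\|G\|\le L\|\varrho\|,\qquad\|\Xi\|\le L\Sigma.
\end{equation}
By \eqref{adm}, $L\le C\theta\le Cr$. Hence $\|\dot\varrho\|\le C\theta\Sigma$, and \eqref{veq}--\eqref{GXi} yield
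\begin{equation}\label{der}
\|x\|+\|\dot x\|\le C\Sigma,\qquad|\dot y|\le C\theta^{1-n}\Sigma,\qquad|\dot v|\le Cr\Sigma.
\end{equation}

Choose $\gamma\in(0,1/2]$ with $4\gamma\lambda_{\max}(Q_1)\le\delta$ and $\|e^{Ht}\|\le Ce^{-2\gamma t}$ for $t\ge0$. Suppose that an absolutely continuous function $\eta$ satisfies
\begin{equation}\label{etaass}
\|\dot\eta-\theta J\eta\|\le L\|\eta\|+\theta\phi
\end{equation}
with $\phi\ge0$ locally bounded. By \eqref{adm}, $W=\eta^\top Q_1\eta$ satisfies $\dot W\le-\delta\theta\|\eta\|^2+C\theta\phi\|\eta\|$. Thus $\frac d{dt}\sqrt W\le-2\gamma\theta\sqrt W+C\theta\phi$ almost everywhere, and
\begin{equation}\label{eta}
\|\eta(t)\|\le Ce^{-2\gamma\theta t}\|\eta(0)\|+C\theta\int_0^te^{-2\gamma\theta s}\phi(t-s)\,ds.
\end{equation}

\emph{Step 2: holding errors and disturbance increments.} The events $\Omega_j=\{\sup_{t\le T}\Sigma(t)\le j\}$ increase to $\Omega$. Fix $j$ and define
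\[
[Y]=\sup_{0\le t\le T}e^{-\gamma\theta(T-t)}\,\|Y(t)\mathbf 1_{\Omega_j}\|_*.
\]
Then $[\Sigma]<\infty$. All integrals below are pathwise, so the indicator need not be adapted. For a deterministic kernel $\mathcal K\ge0$, Minkowski's inequality gives
\begin{equation}\label{conv}
\Big[\int_0^t\mathcal K(s)\|Y(t-s)\|\,ds\Big]\le[Y]\int_0^\infty\mathcal K(s)e^{\gamma\theta s}ds.
\end{equation}

For $t\in[t_k,t_{k+1})$, let $s$ be the largest point of $\{t_k\}\cup(t_k+\mathbb T_\tau)$ not exceeding $t$. For either form of ETM, $t-s\le\tau$ and $|y(s)-y(t_k)|\le\kappa_1r^{-(n+1/2)}$. The same reasoning applies to \eqref{etm2}, because $\Phi(\xi)\ge|F\xi|$. Therefore
\[
|\varsigma(t)|\le\frac{\kappa_1}{\sqrt r}+r^n\int_{(t-\tau)^+}^t|\dot y|\,ds,\qquad
|d(t)|\le\frac{\kappa_2}{\sqrt r}+\int_{(t-\upsilon)^+}^t|\dot v|\,ds.
\]
By \eqref{adm}, $\gamma\theta\tau\le1/2$, $\gamma\theta\upsilon\le1/2$ and $r^n\theta^{1-n}\tau\le\epsilon$. So \eqref{der} and \eqref{conv} give
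\begin{equation}\label{hold}
[\varsigma]\le\kappa_1r^{-1/2}+C\epsilon[\Sigma],\qquad[d]\le\kappa_2r^{-1/2}+C\upsilon r[\Sigma].
\end{equation}

For $a\in\{\theta,r\}$ define the rapidly varying part of the total disturbance by
\[
\nu_a(t)=\int_0^\infty ae^{-as}\big(x_{n+1}(t)-x_{n+1}((t-s)^+)\big)ds.
\]
Then $x_{n+1}(t)-\nu_a(t)=e^{-at}x_{n+1}(0)+\int_0^tae^{-a(t-s)}x_{n+1}(s)\,ds$, and this function has derivative $a\nu_a$. Hence $z^a:=z-\nu_ae_{n+1}$ is absolutely continuous, $z^a(0)=z(0)$, and by \eqref{zeq}
\begin{equation}\label{za}
\dot z^a=rH(z+\varsigma e_1)+\Xi+a\nu_ae_{n+1}.
\end{equation}
Assumption (A1) and Fubini's theorem give
\[
|\nu_a(t)|\le K\Big(\int_0^te^{-as}\|\dot x(t-s)\|\,ds+\frac{\|x(t)\|}a+N_a(t)\Big).
\]
Since $\gamma\theta\le a/2$, it follows from \eqref{hyp}, \eqref{der} and \eqref{conv} that
\begin{equation}\label{nu}
[\nu_a]\le CKa^{-1}[\Sigma]+K\Lambda a^{-1/2}.
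\end{equation}

\emph{Step 3: closing the loop.} By \eqref{za} with $a=r$ and \eqref{GXi},
\[
\|\dot z^r-rHz^r\|\le Cr\big(|\nu_r|+|\varsigma|+Lr^{-1}\Sigma\big).
\]
Also $\|\varrho(0)\|+\|z(0)\|\le r^nD_0$. Variation of constants, \eqref{conv} with $\mathcal K(s)=re^{-2\gamma rs}$, and $z=z^r+\nu_re_{n+1}$ give
\[
[z]\le C\big(I+[\nu_r]+[\varsigma]+Lr^{-1}[\Sigma]\big).
\]
By \eqref{rhoeq} and \eqref{GXi}, $\eta=\varrho$ satisfies \eqref{etaass} with $\phi=C(\|z\|+|d|)$. So \eqref{eta} and \eqref{conv} give
\[
[\varrho]\le C\big(I+[z]+[d]\big).
\]
Combine these two inequalities with \eqref{hold} and \eqref{nu}, and use $\upsilon r\le\epsilon$ and $K+L\le\epsilon r$. The result is
\[
[\Sigma]\le C_0\big(I+(\kappa+K\Lambda)r^{-1/2}+\epsilon[\Sigma]\big),
\]
where $C_0\ge1$ depends only on $H,J,\delta$. Fix $\epsilon=1/(2C_0)$. As $[\Sigma]$ is finite,
\begin{equation}\label{Sig}
[\Sigma]\le M(I+\Lambda r^{-1/2}).
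\end{equation}

\emph{Step 4: the finer bound on the state.} We remove the fast term $\theta bq^\top z$ from \eqref{rhoeq}. Put
\[
\chi=\frac\theta r\,b\,q^\top H^{-1}z^\theta,\qquad\eta=\varrho-\chi.
\]
From \eqref{rhoeq} and \eqref{za} with $a=\theta$,
\[
\dot\eta-\theta J\eta=\theta J\chi+G+\theta b\,(d-q_1\varsigma)-\frac\theta r\,b\,q^\top H^{-1}\big(\Xi+\theta\nu_\theta e_{n+1}\big).
\]
Here $\|\chi\|\le C(\theta/r)(\Sigma+|\nu_\theta|)$ and $|q_1|\le C\theta/r$. Moreover $\|G\|\le L\|\eta\|+C\theta\|\chi\|$ and $\|\Xi\|\le C\theta\Sigma$. Thus \eqref{etaass} holds with
\[
\phi=C\Big(|d|+\frac\theta r\,(\Sigma+|\nu_\theta|)\Big).
\]
Since $\|\eta(0)\|\le Cr^nD_0$, inequalities \eqref{eta}, \eqref{conv}, \eqref{hold} and \eqref{nu} give
\[
[\varrho]\le[\eta]+[\chi]\le M\Big(I+\frac{\kappa_2}{\sqrt r}+\Big(\upsilon r+\frac\theta r\Big)[\Sigma]+\Lambda\frac{\sqrt\theta}r\Big).
\]
Insert \eqref{Sig}, and use $\upsilon r+\theta/r\le2$ and $\theta r^{-3/2}\le\sqrt\theta/r$. This yields $[\varrho]\le M(I+\Lambda\Delta)$. Neither this bound nor \eqref{Sig} depends on $j$. Taking $t=T$ in the definition of $[\cdot]$ and letting $j\to\infty$ proves the lemma.
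\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $T\ge t_r$ we have $I\le1/r\le\min\{r^{-1/2},\Delta\}$. By \eqref{veq}, $|u+x_{n+1}|\le C\Sigma$. In view of Lemma~\ref{L1}, it is enough to verify \eqref{hyp} in $L^p$ with $\Lambda=M\sqrt p$, and pathwise with $\Lambda=M\Gamma$, where $\Gamma=Z+\sqrt{\log(2+r+T)}\ge1$.

Let $X_1=B_1$ and $X_2(t)=(w_2(t)-e^{-\rho_1t}w_2(0))/\sigma$. Both are continuous centered Gaussian processes starting at zero, and $\E X_2(t)^2\le1/(2\rho_1)$. Both satisfy $\E|X_\iota(t+s)-X_\iota(t)|^2\le s$. For $X_2$ this holds because the left-hand side is at most
\[
\frac{(1-e^{-\rho_1s})^2+1-e^{-2\rho_1s}}{2\rho_1}=\frac{1-e^{-\rho_1s}}{\rho_1}.
\]
With $X=(X_1,X_2)$, Assumption (A2) gives
\begin{equation}\label{wX}
\|w(t)-w(s)\|\le M\big(|t-s|+\|X(t)-X(s)\|\big),\qquad|w_2(t)|\le M(1+|X_2(t)|).
\end{equation}
A standard normal variable has $L^p$ norm at most $\sqrt p$. Hence, for $a\ge1$,
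\[
\|N_a(t)\|_p\le M\sqrt p\,\Big(\frac1a+\int_0^\infty ae^{-as}(s+\sqrt s)\,ds\Big)\le M\sqrt p\,a^{-1/2}.
\]
This proves (i)--(iii).

For (iv) we use L\'evy's dyadic chaining. For integers $j\ge0$ and $k\ge1$ let
\[
\xi^\iota_{j,k}=2^{j/2}\big(X_\iota(k2^{-j})-X_\iota((k-1)2^{-j})\big)\quad(\iota=1,2),\qquad\xi^3_{0,k}=\sqrt{2\rho_1}\,X_2(k).
\]
These variables are centered Gaussian with variance at most $1$. Let $Z$ be the supremum, over all of them, of $\big(|\xi^\iota_{j,k}|-2\sqrt{\log(2^jk)}\big)^+$. A union bound gives
\[
P(Z>R)\le6e^{-R^2/2}\sum_{j\ge0,\,k\ge1}4^{-j}k^{-2}\le14e^{-R^2/2}.
\]
Fix a path with $Z<\infty$. Let $1\le a\le r$, and choose $j_0$ with $2^{j_0}\le a<2^{j_0+1}$. Take $s,s'\in[0,T]$ with $|s-s'|\le1/a$, and round both down to multiples of $2^{-j}$. At level $j_0$ the two roundings are equal or adjacent. On passing to the next level, each rounding moves by at most one step of that level. By continuity,
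\[
|X_\iota(s)-X_\iota(s')|\le2\sum_{j\ge j_0}2^{-j/2}\Big(Z+2\sqrt{\log(4^j(1+T))}\Big)\le C\Gamma a^{-1/2}.
\]
Splitting a longer interval into pieces of length at most $1/a$ gives
\[
\|X(t)-X((t-s)^+)\|\le C(1+as)\Gamma a^{-1/2}\qquad(0\le t\le T,\ s\ge0).
\]
The case $a=1$ and the bound on $\xi^3_{0,k}$ give $|X_2(t)|\le M\Gamma$ for $t\le T$. By \eqref{wX}, $N_a(t)\le M\Gamma a^{-1/2}$ for $t\le T$. Since $Z$ depends on neither $T$ nor the tuning, (iv) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $\ell\le\min\{1,1/\rho_1\}$. By the strong Markov property, $\tilde B_\iota(s)=B_\iota(S+s)-B_\iota(S)$, $\iota=1,2$, are independent Brownian motions, independent of $\cF_S$. Put $\xi=\tilde B_2(\ell)/\sqrt\ell$. Let $\mathcal G$ be generated by $\cF_S$, by $\tilde B_1$, and by the bridge $\tilde B_2(s)-\xi s/\sqrt\ell$, $0\le s\le\ell$. Then $\xi$ is standard normal and independent of $\mathcal G$.

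Solving the linear equation in \eqref{noise} gives, for $0\le s\le\ell$,
\[
w_2(S+s)=\bar w(s)+\xi\,\pi(s),\qquad\pi(s)=\frac{\sigma(1-e^{-\rho_1s})}{\rho_1\sqrt\ell}\in\Big[\frac{\sigma s}{2\sqrt\ell},\ \frac{\sigma s}{\sqrt\ell}\Big],
\]
where $\bar w$ is $\mathcal G$-measurable. So are $S$, $x(S)$, $u^S$, $V^S$ and $w_1(S+\cdot)$. Freeze these data, and write $x^S(t;\xi)$ for the solution as a function of the real parameter $\xi$.

For $\xi>\xi'$ and $0\le s\le1$ define, with the sign of (A3),
\[
Y_i(s)=\pm\frac{x_i^S(S+\ell s;\xi)-x_i^S(S+\ell s;\xi')}{(\xi-\xi')\,\sigma\,\ell^{\,n+3/2-i}},\qquad1\le i\le n+1,
\]
and let $Y=(Y_1,\dots,Y_n)$. The input cancels in these differences. Using (A1), (A3), the bounds on $\pi$, and $\ell\le1$, we get $Y(0)=0$ and
\begin{gather*}
|Y_i'-Y_{i+1}|\le L\ell\|Y\|\qquad(1\le i\le n),\\
\tfrac12\beta s-K\ell\|Y(s)\|\le Y_{n+1}(s)\le Ks+K\ell\|Y(s)\|.
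\end{gather*}
By Gronwall's inequality, $\|Y\|\le C_1$ on $[0,1]$, where $C_1>0$ depends only on $n,K,L$. Integrating successively for $i=n,\dots,1$, we obtain for all $i\le n+1$
\[
Y_i(s)\ge\frac{\beta s^{\,n+2-i}}{2\,(n+2-i)!}-C_1\ell\big(K+(n+1-i)L\big).
\]
Choose
\[
h_0=\min\Big\{1,\ \frac1{\rho_1},\ \frac{\beta}{4(n+1)!\,C_1(K+nL)}\Big\}.
\]
For $\ell\le h_0$ we then have $Y_i(1)\ge\beta/(4(n+1)!)$, and so
\[
|x_i^S(S+\ell;\xi)-x_i^S(S+\ell;\xi')|\ge m\,\ell^{\,n+3/2-i}\,|\xi-\xi'|.
\]
Hence the values of $\xi$ with $|x_i^S(S+\ell;\xi)-V^S(S+\ell)|<Rm\,\ell^{\,n+3/2-i}$ lie in an interval of length $2R$. Such an interval has standard normal measure at most $1-\Psi(R)$. This proves the claim conditionally on $\mathcal G$, and therefore conditionally on $\cF_S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Let $\ell=h/4$. For $t\ge\ell$ apply Lemma~\ref{L2} with $S=t-\ell$ and $R=1/2$, noting that $\Psi(1/2)>1/2$. The probability of an event in $(t-\ell,t]$ is at most $\E[\mathcal N(t)-\mathcal N(t-\ell)]$. By \eqref{same},
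\[
\E|x_i(t)-V(t)|^2\ge\frac{m^2}4\,\ell^{\,2n+3-2i}\Big(\frac12-\E[\mathcal N(t)-\mathcal N(t-\ell)]\Big).
\]
We have $\int_\ell^T\E[\mathcal N(t)-\mathcal N(t-\ell)]\,dt\le\ell\,\E\mathcal N(T)$. So the time average of the last factor has lower limit at least $1/2-\ell/h=1/4$. This proves (i).

(ii) Let $\ell=h/2$. For an integer $j\ge1$ put $S=jh$, $R_j=\frac12\sqrt{\log j}$ and $p_j=\Psi(R_j)$. Let $s'$ be the first event time strictly after $S$. Define the bounded stopping time $S'=\min\{s',S+\ell\}$ and the set $E=\{s'\le S+\ell\}\in\cF_{S'}$. Let $A$ and $A'$ be the sets whose probabilities are bounded in Lemma~\ref{L2}, with $R=R_j$, for $S$ and $S'$ respectively. Put
\[
A_j=(A\setminus E)\cup(A'\cap E)\in\cF_{(j+1)h}.
\]
Outside $E$ there is no event in $(S,S+\ell]$. On $E$, the dwell time excludes events in $(S',S'+\ell]$. By \eqref{same}, on $A_j$ there is therefore a time $t\in[jh,(j+1)h]$ with
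\begin{equation}\label{exc}
|x_i(t)-V(t)|\ge R_j\,m\,\ell^{\,n+3/2-i}.
\end{equation}
Write $\zeta=P(E\mid\cF_S)$. Lemma~\ref{L2}, applied at $S$ and at $S'$, gives
\[
P(A_j\mid\cF_{jh})\ge(p_j-\zeta)^++p_j\zeta\ge p_j^2.
\]
The last inequality is clear if $\zeta\ge p_j$. Otherwise the middle expression equals $p_j-\zeta(1-p_j)$, which is at least $p_j^2$.

Since $\Psi(R)\ge\sqrt{2/\pi}\,e^{-(R+1)^2/2}\ge\sqrt{2/\pi}\,e^{-1-R^2}$, the numbers $p_j^2$ are at least a constant multiple of $j^{-1/2}$. Their sum diverges. L\'evy's extension of the Borel--Cantelli lemma \cite[Section 12.15]{Williams} says that if $A_j\in\cF_{(j+1)h}$ and $\sum_jP(A_j\mid\cF_{jh})=\infty$ almost surely, then almost surely infinitely many $A_j$ occur. As $\log t/\log j\to1$ for $t\in[jh,(j+1)h]$, \eqref{exc} proves (ii).
\end{proof}

\section{An example}\label{S5}

We apply the results analytically to the plant simulated in \cite{Wu}. It has $n=2$, $g_1=\sin x_1$, $g_2=\sin(x_1+x_2)$, $\rho_1=\rho_2=1.5$, and
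\[
f=x_1+2x_2+\sin t+\cos(x_1+x_2)+w_1^3+w_2,\qquad w_1=2\sin(t+B_1(t)).
\]
Assumptions (A1)--(A3) hold with $\alpha=2$, $L_1=1$, $L_2=\sqrt2$, $K=13$ and $\beta=1$. Keep the coefficients $(\lambda_1,\lambda_2,\lambda_3)=(6,12,8)$ and $(c_1,c_2)=(-1,-2)$ used there. The tuning \eqref{opt} gives a linear ESO and
\[
u(t)=-r^2\hat x_1(t_l^*)-2r\hat x_2(t_l^*)-\hat x_3(t_l^*),\qquad r=\epsilon/h.
\]
For small $h$ and $t\ge t_r$, Corollary~\ref{C1} yields
\[
\E y(t)^2=O(h^5),\qquad\E x_2(t)^2=O(h^3),\qquad\E|x_3(t)-\hat x_3(t)|^2=O(h).
\]

Suppose that the steady-state root mean square output must be at most a small number $\varepsilon$. To guarantee this, \eqref{old} calls for $r$ of order $\varepsilon^{-2}$, and hence for a sensor dwell time of order $\varepsilon^{11}$. Corollary~\ref{C1} guarantees it with $r$ of order $\varepsilon^{-2/5}$ and dwell times of order $\varepsilon^{2/5}$. By Theorem~\ref{T2}(i), every causal scheme that meets the requirement has a mean event rate of order at least $\varepsilon^{-2/5}$ on each link.

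\section{Concluding remarks}\label{S6}

For globally Lipschitz lower triangular plants with matched bounded and colored noise, event-triggered ADRC with a small dwell time $h$ regulates the $i$th state to mean square $O(h^{2n+3-2i})$. When the total disturbance is strongly monotone in the colored noise, no causal scheme with the same event rate improves this order.

The constants in the upper and lower bounds do not match, and we do not claim that Theorem~\ref{T1} is sharp when $\theta$ is much smaller than $r$. As in \cite{Wu}, the output is free of noise and the initial peaking of the high-gain loop is not suppressed. It would be of interest to find the best constant, which would measure the gain of event-triggering over periodic sampling, and the optimal order under measurement noise.

\end{document}
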